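# Tree-depth and Tractability of Aggregate Queries over a Union

Claude

*Autonomous unpublished manuscript*

**Abstract.** Project-connex width bounds the cost of evaluating nested aggregate conjunctive queries, and the bound survives a union placed outermost. We study one union placed beneath a maximum, that is, the largest annotation in the sum of two aggregate queries over the natural numbers. The governing measure turns out to be the tree-depth $d$ of the graph that the two queries induce on their free variables.

If both queries have bounded project-connex tree-width, time $|D|^{d+O(1)}$ suffices, up to a polynomial in the length of the annotations. Under the Exponential Time Hypothesis, *every* such union without self-joins requires exponent $\Omega(d/\mathrm{polylog}\,d)$. The lower bound also holds for all projection-free, self-join-free queries over binary relations, whatever their width.

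The proof rests on two unconditional results on graphs. Tree-depth is certified, up to polylogarithmic factors, by a hierarchy of disjoint well-linked subgraphs. It is also retained, up to such factors, by a subgraph of polylogarithmic degree.

## 1 Introduction

This work asks how far project-connex width can be pushed once queries may contain unions. Figueira and Freire [8] show that a numeric aggregate query with a project-connex decomposition of width $k$ can be evaluated in time $O(|D|^k)$. They observe that their bounds extend to an outermost union, and that this extension does not cover a union below a projection. We study one union that adds annotations, below one projection that takes their maximum.

**An introductory example.** Annotate each fact $\mathsf{Train}_i(a,b)$ with the number of trains serving the $i$-th leg of a trip from $a$ to $b$, and likewise for $\mathsf{Bus}_i(a,b)$. A ticket is valid either on trains or on buses. The largest number of journeys that any itinerary $x_0,\dots,x_m$ offers is

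$$\pi^{\max}_\emptyset\Big({\Join^\times}\{\mathsf{Train}_i(x_{i-1},x_i)\}_{i\le m}\ \cup^+\ {\Join^\times}\{\mathsf{Bus}_i(x_{i-1},x_i)\}_{i\le m}\Big).$$

Both disjuncts have project-connex width 1 and share a join tree. If the projection and the union both took sums, or both took maxima, linear time would suffice.

With one of each, the shape of the join tree matters. The path above has tree-depth about $\log m$. A star has tree-depth 2, and a complete binary tree with $h$ levels has tree-depth $h$. We show that this number is essentially the exponent of evaluation, whatever the shape.

**Contributions.**

*A nearly tight exponent for every query.* For each self-join-free union whose disjuncts have bounded project-connex tree-width, we determine the optimal exponent up to a polylogarithmic factor, assuming the Exponential Time Hypothesis (ETH). See Theorem 4.1. Classes of such queries are therefore tractable exactly when their tree-depth is bounded (Corollary 4.3).

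*Obstructions to small tree-depth.* Tree-width and subtrees, the usual obstructions, can certify only about $\sqrt d$ in a graph of tree-depth $d$. We introduce *towers*, which certify $\Omega(d/\log^2 d)$ (Theorem 5.1).

*A sparsifier for tree-depth.* Every graph of tree-depth $d$ has a subgraph of degree $\mathrm{polylog}\,d$ and tree-depth $d/\mathrm{polylog}\,d$ (Theorem 5.2).

**Organization.** Section 2 discusses related work and Section 3 collects the results we cite. Section 4 defines the queries and states the main theorem. Section 5 develops the graph theory, with two proofs deferred to the appendix. Sections 6 and 7 prove the upper and lower bounds, and Section 8 concludes.

## 2 Related Work

*Unions.* Counting answers to unions of acyclic full conjunctive queries is #P-hard [19], and counting for existential positive queries is classified in [4]. The hardness in [19] uses unboundedly many disjuncts. We have two, and they may share a decomposition.

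*Parametric optimization.* When the query is a path, our problem is a convex maximization over paths with two weights. Such problems are solved by listing the breakpoints of a parametric shortest path [18], of which there are $n^{O(\log n)}$ [11]. Fijalkow, Riveros and Worrell [9] do this for a sum of two products. Our upper bound is the tree-depth form of these arguments.

Matching lower bounds on the number of breakpoints appear in [2, 17, 10]. They constrain only algorithms that list breakpoints. We borrow two of their ideas: digits on widely separated scales, and offsets carried through smaller instances.

*Lower bounds for every graph.* Marx [16] proved under ETH that tree-width is the exponent of binary constraint satisfaction, up to a logarithmic factor. Theorem 4.1 is an analogue for tree-depth. Applied to our queries, Marx's theorem says nothing about forests.

*Obstructions.* Improving on [12], Czerwiński, Nadara and Pilipczuk [6] show that tree-depth $Cab$ forces tree-width $a$ or a subcubic subtree of tree-depth $b$.

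These obstructions cannot give our bound. Let $G_0$ be a vertex, and form $G_h$ from $m$ copies of $G_{h-1}$ by making a clique of one vertex from each copy. Then $G_m$ has tree-depth at least $m(m-1)$. Its tree-width is $m-1$, and its subtrees, having at most $m^m$ vertices, have tree-depth $O(m\log m)$.

Theorem 5.2 is the counterpart of the tree-width sparsifier of Chekuri and Chuzhoy [3]. Our rerouting steps follow Pym's linkage theorem [20], and our linear code follows algebraic network coding [14].

## 3 Preliminaries

Logarithms are binary, and disjoint paths are vertex-disjoint. We identify vertex sets with induced subgraphs. The symbols $\tilde O,\tilde\Omega$ hide absolute constants and powers of $\log d$, where $d$ is the tree-depth at hand, assumed large. The symbol $O_G$ hides factors depending on $G$.

**Tree-depth.** An *elimination forest* of $G$ is a rooted forest on $V(G)$ in which, of any two adjacent vertices of $G$, one is an ancestor of the other. Every connected set has a *top* vertex, which is an ancestor of all its other vertices.

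The *tree-depth* $td(G)$ is the least number of levels of an elimination forest. It exceeds the tree-width. For connected $G$ it equals $1+\min_v td(G-v)$, and in general it is the maximum over the components.

**Linkedness.** A set $W$ is *well-linked* in a graph $P$ if any two subsets of $W$ of equal size $a$ are joined by $a$ disjoint paths in $P$. This forces tree-width $\Omega(|W|)$.

We also use cubic expanders, which exist for every even order at least 4. They have linear tree-width, and deleting $s$ vertices or edges leaves all but $O(s)$ vertices in one component.

**Cited results.**

**(F1)** Let $W$ be well-linked in $P$, with $w=|W|$ even. The edges of any multigraph on $W$ of maximum degree $\delta$ can be realized by paths in $P$, with every vertex on $O(\delta\log^3 w)$ of them.

Indeed, the cut-matching game [13] builds an expander on $W$ from $O(\log^2w)$ families of disjoint paths. Any matching can be routed in that expander with edge congestion $O(\log w)$ [15, 21].

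**(F2)** Every tree of tree-depth $h$ has a subtree of maximum degree at most 3 and tree-depth $\Omega(h)$ [6].

**(F3)** Over any ring, polynomials of degree below $w$ can be multiplied by a circuit with $O(w\log w\log\log w)$ gates [1].

**(F4)** Under ETH there is $\varepsilon>0$ with the following property. For every fixed graph $\Gamma$ of tree-width $t\ge2$, binary constraint satisfaction (CSP) with constraint graph $\Gamma$ and domain size $q$ cannot be decided in time $O(q^{\varepsilon t/\log t})$ [16, 5].

## 4 Aggregate Queries with a Union

Facts are annotated with natural numbers, and absent facts count as 0. As in [8], an *aggregate query* has the form
$$\pi^{\oplus_t}_{X_t}\cdots\pi^{\oplus_1}_{X_1}{\Join^\times}q,$$
where $q$ is a set of constant-free atoms and each $\oplus_i$ is $+$ or $\max$. The join multiplies annotations. Each projection aggregates the assignments that agree on $X_i$. The *free* variables are $X_t$, or all variables if $t=0$, and the others are *bound*.

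A tree decomposition of $q$ is *project-connex* if it has nested subtrees whose bags contain exactly the variables $X_t,\dots,X_1$. The *project-connex tree-width* is the least tree-width of such a decomposition.

A *max-union query* is $\gamma=\pi^{\max}_\emptyset(\gamma_1\cup^+\gamma_2)$, where $\gamma_1,\gamma_2$ are aggregate queries with the same nonempty set $X$ of free variables. Its value is
$$\max_{h}\big(\gamma_1(h)+\gamma_2(h)\big),$$
where $h$ ranges over the assignments to $X$. It is *self-join-free* if no relation name occurs twice in $\gamma$.

A *frontier* of $\gamma_i$ is one of the following:

- the set of variables of an atom without bound variables;
- the set of free variables that share an atom with a given connected component of the bound variables.

The *frontier graph* $G_\gamma$ has vertex set $X$ and a clique on every frontier of either disjunct. Its edges are thus the $X$-frontier-paths of [8]. The *span* of $\gamma$ is the size of its largest frontier. Every frontier lies in a bag of any project-connex decomposition, so disjuncts of project-connex tree-width $k$ give span at most $k+1$.

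Let $e(\gamma)$ be the infimum of the $e\ge1$ such that the fixed query $\gamma$ can be evaluated in time $O(|D|^e\,b^{O(1)})$. Here $|D|$ is the size of the database and $b$ is the largest bit length of an annotation.

**Theorem 4.1.** *Let $\gamma$ be a max-union query of span $\rho$, let $d=td(G_\gamma)$, and let its disjuncts have project-connex tree-width at most $k$.*

*(a) We have $e(\gamma)\le\max(d,k+1)$.*

*(b) Under ETH there is an absolute constant $c$ such that, if $\gamma$ is self-join-free,*
$$e(\gamma)\ \ge\ \frac{d}{\rho\,\log^c(d+2)}.$$

For a graph $G$ with at least one edge and no isolated vertices, let
$$\gamma_G=\pi^{\max}_\emptyset\big({\Join^\times}\{R_{uv}(u,v)\}_{uv\in E(G)}\cup^+{\Join^\times}\{S_{uv}(u,v)\}_{uv\in E(G)}\big).$$
Here $\rho=2$ and $k+1\le td(G)$, which gives the following.

**Corollary 4.2.** *Under ETH, every such graph $G$ satisfies $\tilde\Omega(td(G))\le e(\gamma_G)\le td(G)$.*

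**Corollary 4.3.** *Assume ETH. Let $\mathcal C$ be a class of self-join-free max-union queries whose disjuncts have bounded project-connex tree-width. The following are equivalent:*

1. *evaluation for $\mathcal C$ is in polynomial time in combined complexity;*
2. *it is fixed-parameter tractable in the size of the query;*
3. *the frontier graphs of $\mathcal C$ have bounded tree-depth.*

*Proof.* Clearly (1) implies (2). Item (2) bounds $e(\gamma)$ on $\mathcal C$, so it implies (3) by Theorem 4.1(b). Under (3), the algorithm of Section 6 is polynomial. Its decompositions and elimination forests can be found in polynomial time for fixed $k$ and $d$ (see [8] for the former). ∎

## 5 Obstructions to Small Tree-depth

A *$w$-tower of height 0* is a connected vertex set with a distinguished *root*. A *$w$-tower of height $h+1$* is a connected vertex set $H$ containing:

1. a connected subgraph $P$, the *processor*, with a set of $w$ *terminals* that is well-linked in $P$;
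2. at least $w+1$ disjoint $w$-towers of height $h$, the *children*, all disjoint from $P$;
3. $w$ disjoint paths, the *spokes*, from the terminals to roots of children.

The root of $H$ is the root of one of its children. Spokes may run through children.

Joining trees taken from two children shows, by induction, that a tower of height $h$ contains a tree of tree-depth greater than $h$.

**Theorem 5.1.** *Every graph of tree-depth $d$ contains, for some power of two $w=O(d)$, a $w$-tower of height $h$ with $wh=\Omega(d/\log^2d)$.*

*Proof sketch.* For some $m$ we find $m$ disjoint, robustly connected subgraphs whose tree-depth is only $O(m\log m)$ smaller. We give up some of them to make room for a processor, and recurse. The full proof is in Appendix A.

**Theorem 5.2.** *Every graph of tree-depth $d$ has a subgraph of maximum degree $\tilde O(1)$ and tree-depth $\tilde\Omega(d)$.*

*Proof sketch.* We descend through a tower. Where new spokes cross older paths, we divert the older paths through the new processor, so that crossings do not accumulate. The full proof is in Appendix B.

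**Rounds.** The lower bound uses towers in the following form. Let $G^\square$ consist of two copies $\{v'\}$ and $\{v''\}$ of $G$, together with all edges $v'v''$.

**Lemma 5.3.** *A graph $G$ of tree-depth $d$ has tree-width $\tilde\Omega(d)$, or it has families $\mathcal P_1,\dots,\mathcal P_R$ of processors, called rounds, with the following properties.*

1. *The processors are pairwise disjoint. Each has $w$ terminals, one of which is its port. Moreover $w$ is a power of two and $Rw=\tilde\Omega(d)$.*
2. *Every round has at least $w$ processors.*
3. *For every $r$, there are disjoint paths in $G^\square$ from the first copies of all terminals of rounds greater than $r$ to second copies of ports of round $r$.*

*Proof.* Take the tower of Theorem 5.1, and choose $L=O(\log d)$ with $2^{L-1}>hw$. If $h<2L$, then $w=\tilde\Omega(d)$ and the tree-width is large.

Otherwise put $R=\lfloor h/L\rfloor$ and pass to a subtower of height $RL$. Let $\mathcal H_r$ be the set of its subtowers of height $rL$, and let $Z_r$ be the set of their roots. Note that $Z_r\subseteq Z_{r-1}$.

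For $r=R,\dots,1$, we select in each member of $\mathcal H_r$ the processor of one subtower of height $(r-1)L+1$. These processors form $\mathcal P_r$. They avoid all members of $\mathcal H_{r-1}$, so all selected processors are disjoint.

Before selecting round $r$ we maintain the following invariant. There are disjoint paths from all terminals of higher rounds to $Z_r$, and a path starting in round $s$ stays inside one member of $\mathcal H_s$. Consequently each member of $\mathcal H_r$ meets at most $Rw$ of these paths.

Consider the spokes of all subtowers of height $(r-1)L+1$. They are disjoint and end in $Z_{r-1}$. Move a token along each of our paths from its start. Among the vertices of a spoke visited so far, the one nearest the spoke's end *holds* its token. Tokens that are not held move on for as long as they can.

When all tokens have stopped, redirect each held path along the rest of its spoke. The resulting paths are disjoint and end in $Z_{r-1}$. They avoid every spoke that holds no token. A redirected path stays inside its member of $\mathcal H_s$, since its spoke lies in a smaller subtower meeting that member.

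Each member of $\mathcal H_r$ has at least $2^{L-1}>Rw$ subtowers of height $(r-1)L+1$. In one of them no spoke holds a token. Select its processor and add its spokes to our paths. This restores the invariant for $r-1$.

For property 3, follow the paths to $Z_r$ in the first copy of $G$. Then, in the second copy, go from each root to the port inside its member of $\mathcal H_r$. Finally, discard round $R$. The remaining $R-1\ge R/2$ rounds have at least $w$ processors each. ∎

## 6 Evaluation of Max-Union Queries

*Proof of Theorem 4.1(a).* Let $n$ be the number of constants in $D$. By distributivity, each $\gamma_i$ is a product of factors, one for each atom without bound variables and one for each component of bound variables. Each factor depends only on its frontier.

To tabulate the factor of a component, restrict the project-connex decomposition to the component and its frontier, and eliminate variables bottom-up as in [8]. This takes $n^{k+1}\,\mathrm{poly}(|\gamma|)$ arithmetic operations.

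Let $m$ be the number of factors, and let $U$ be the product of their maxima, each taken to be at least 1. For each entry $\phi$ of each factor, compute a rational within $1/(16Um)$ of $\ln\max(\phi,1/(16U))$. Summing these rationals within each disjunct maps every assignment $h$ to a point $(x(h),y(h))$ such that
$$\big|e^{x(h)}+e^{y(h)}-\gamma_1(h)-\gamma_2(h)\big|<\tfrac12 .$$
The function $e^x+e^y$ is convex, and the true values are integers. So it suffices to list the vertices of the convex hull of these points, with one assignment for each, and evaluate those assignments exactly.

Take an elimination forest of $G_\gamma$ with $d$ levels. Each frontier lies on one branch, so we attach its factor to its lowest variable. Factors with empty frontier only translate the hull.

For each node $v$ and each assignment to its proper ancestors, compute the polygon contributed by the subtree of $v$. It is the hull, over the $n$ values of $v$, of translated Minkowski sums of the children's polygons. A planar Minkowski sum has no more vertices than its summands have together.

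By induction, a subtree with $s$ nodes and $j$ levels has polygons with at most $sn^j$ vertices. There are at most $n^{d-j}$ assignments to its ancestors. The total time is therefore $n^{\max(d,k+1)}\,\mathrm{poly}(|\gamma|,b,\log n)$. ∎

## 7 The Lower Bound

A *labeling instance* on $G$ gives each vertex $v$ a set of states and two integer functions $\alpha_v,\beta_v$ on them. It gives each edge a set of allowed pairs of states. A choice of states is *valid* if every edge receives an allowed pair. Its *defect* is
$$\sum_v\beta_v-\Big(\sum_v\alpha_v\Big)^2 .$$

**Proposition 7.1.** *For every graph $G$ of tree-depth $d$ there is a graph $\Gamma$ of tree-width $\tilde\Omega(d)$ with the following property. Any CSP instance on $\Gamma$ with sufficiently large domain size $q$ can be transformed, in time $q^{\tilde O(1)}$, into a labeling instance on $G$ with $q^{\tilde O(1)}$ states per vertex and integers of $O_G(\log q)$ bits, such that:*

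- *if the CSP is satisfiable, some valid labeling has defect 0;*
- *otherwise, every valid labeling has defect at least 1.*

The idea is to spread the CSP variables over the rounds. Each processor guesses the variables of its round independently, and the square in the defect forces the guesses to agree.

*Proof.* By Theorem 5.2 we may assume that $G$ has maximum degree $\tilde O(1)$. Discarded vertices get one state with $\alpha=\beta=0$, and discarded edges allow all pairs.

Apply Lemma 5.3. If the tree-width is $\tilde\Omega(d)$, take $\Gamma=G$ and $\alpha=\beta=0$. Otherwise we have rounds $\mathcal P_1,\dots,\mathcal P_R$.

*Words.* Let $\Gamma$ be a largest cubic expander with at most $Rw$ vertices and edges in total. Put $n=q^2$. We use $Rw$ *words* $z_{r,i}$, for $1\le r\le R$ and $0\le i<w$. Each ranges over a list of integers in $[0,n)$:

- each vertex $x$ of $\Gamma$ gets a word $z_x$ with list $[0,q)$;
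- each edge $xy$ gets a word $z_{xy}$ with list $\{qa+a' : (a,a')\text{ is allowed}\}$;
- the remaining words have list $\{0\}$.

The CSP is satisfiable exactly when the quadratic form
$$\Phi(z)=\sum_{xy\in E(\Gamma)}(z_{xy}-qz_x-z_y)^2$$
vanishes for some choice of words from their lists.

The $i$-th terminal of each $P\in\mathcal P_r$ stores a *guess* $a_{P,i}$ from the list of $z_{r,i}$. Round $r$ is *consistent* if $a_{P,i}$ does not depend on $P\in\mathcal P_r$. We then write $z_{r,i}$ for the common value.

*A linear code.* Let $\Lambda$ be a matrix index by $V(G^\square)$, with an indeterminate for each ordered pair of adjacent vertices and zeros elsewhere. For each $r$, consider the submatrix of $\operatorname{adj}(I-\Lambda)$ whose rows are the second copies of the ports of round $r$, and whose columns are the first copies of the terminals of higher rounds.

This submatrix has full column rank. To see this, set $\Lambda_{vu}=1$ when $u$ immediately precedes $v$ on one of the paths of Lemma 5.3(3), and set all other entries to 0. Then $\operatorname{adj}(I-\Lambda)=\sum_j\Lambda^j$, and the rows at the ends of the paths form an identity matrix.

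Finitely many nonzero polynomials have a common integer non-root. So we can fix an integer matrix $\Lambda$, depending only on $G$, for which all these ranks are full and $\det(I-\Lambda)\ne0$.

Place the guesses on the first copies of their terminals, to form a vector $a$ that is zero elsewhere. Define integer *potentials* $p$ by
$$(I-\Lambda)\,p=\det(I-\Lambda)\,a. \tag{1}$$
They have size $O_G(n)$. Let $p_P$ be the potential at the second copy of the port of $P$. The rank condition gives:

(∗) Every guess of a round greater than $r$ is a fixed rational linear combination of the potentials $p_P$, for $P\in\mathcal P_r$, and of the guesses of rounds at most $r$.

*States.* Each vertex stores its own potentials and those of its neighbours, subject to its rows of (1). Edges check that the stored copies agree.

Fix a surjection $\iota$ from each round onto $\{0,\dots,w-1\}$. Every vertex of a processor $P$ also stores $p_P$ and $a_{P,\iota(P)}$, with equality checked along the edges of $P$.

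Finally, $P$ computes the square of
$$N_P=\sum_i a_{P,i}\,n^i .$$
Apply (F3) modulo $wn^2$ to square the polynomial with coefficients $a_{P,i}$. This gives the exact coefficients of the square. After bounding the fan-out with copy gates, distribute the gates over the terminals, $\tilde O(1)$ to each, with every input at its own terminal. Route the connections between gates by (F1); for $w=1$ no routing is needed. Each vertex stores the values of its gates and of the paths through it, and all gates and equalities are checked locally.

A state thus consists of $\tilde O(1)$ integers, each of absolute value at most $n^3$ for large $n$. Every choice of guesses extends to a valid labeling. In every valid labeling, all stored values are correct.

Call a *local form* any rational linear combination of the quantities
$$N_P^2,\qquad a_{P,i}\,p_P,\qquad a_{P,i}\,a_{P,\iota(P)} .$$
On valid labelings, a local form is a sum of functions of single states.

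**Claim.** *For every word $z_{r,i}$ and every guess $a$, there is a local form, with coefficients depending only on $G$, that equals $z_{r,i}\,a$ whenever rounds $1,\dots,r$ are consistent.*

We prove the claim by induction on $r$, according to the round of $a$.

- If $a$ belongs to a lower round, it equals a word of that round, while $z_{r,i}$ equals a guess. Apply the induction hypothesis.
- If $a$ is a guess for $z_{r,j}$, use $a_{P,i}\,a_{P,\iota(P)}$ for some $P\in\mathcal P_r$ with $\iota(P)=j$.
- If $a$ belongs to a higher round, expand it by (∗). We have $z_{r,i}\,p_P=a_{P,i}\,p_P$ for $P\in\mathcal P_r$, and the other terms fall under the first two cases.

*Forcing consistency.* Put $S_r=\sum_{P\in\mathcal P_r}N_P$. The claim gives two kinds of local forms:

- for $r<s$, a form $T_{rs}$ equal to $S_rS_s$ whenever rounds $1,\dots,r$ are consistent;
- a form $T$ equal to $\Phi(z)$ whenever all rounds are consistent.

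On every valid labeling, $|T_{rs}|=O_G(n^{2w})$ and $|T|=O_G(n^3)$. Let $B=n^{2w+2}$ and $B_r=B^{R+1-r}$, and define
$$A=\sum_r B_rS_r,\qquad Q=\sum_r B_r^2\,|\mathcal P_r|\sum_{P\in\mathcal P_r}N_P^2+2\sum_{r<s}B_rB_sT_{rs}+T .$$
Then
$$Q-A^2=\sum_r B_r^2\sum_{\{P,P'\}\subseteq\mathcal P_r}(N_P-N_{P'})^2+2\sum_{r<s}B_rB_s(T_{rs}-S_rS_s)+T .$$

If all rounds are consistent, this equals $\Phi(z)$. Otherwise let $r$ be the first inconsistent round. The first sum is at least $B_r^2$, since $N_P$ determines the guesses of $P$. In the second sum, all terms whose smaller index is below $r$ vanish. Hence, for large $n$,
$$Q-A^2\ \ge\ B_r^2\big(1-O_G(n^{2w})/B\big)-O_G(n^3)\ \ge\ 1 .$$

Both $A$ and $Q$ are sums of functions of single states. Let $\theta$ be a common denominator of their coefficients, depending only on $G$. Choose integer functions with $\sum\alpha_v=\theta A$ and $\sum\beta_v=\theta^2Q$. ∎

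**From labelings to databases.** It remains to obtain the defect from a sum of two products.

*Proof of Theorem 4.1(b).* By enlarging $c$ we may assume that $d$ is large. Apply Proposition 7.1 to $G=G_\gamma$, and let $m=|X|$. For an integer $M$, define on the states of $v$
$$f_v^\pm=M^2\pm2M\alpha_v+2\alpha_v^2-2\beta_v .$$
In the sum of the two products, the odd powers of $M$ cancel:
$$\prod_vf_v^++\prod_vf_v^-=2M^{2m}-4\Big(\sum_v\beta_v-\big(\textstyle\sum_v\alpha_v\big)^2\Big)M^{2m-2}+E,$$
where $E$ has degree at most $2m-4$ in $M$.

We can therefore choose $M$, of $O_\gamma(\log q)$ bits, so that for all labelings every $f_v^\pm$ is positive, $|E|<M^{2m-2}$, and each product alone is below
$$\tau=2M^{2m}-2M^{2m-2}.$$
The sum exceeds $\tau$ when the defect is 0, and is below $\tau$ when the defect is at least 1.

Since $\gamma$ is self-join-free, we can fill the relations of its atoms independently. Free variables take states as values.

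- An atom without bound variables receives the tuples of states that satisfy the edge constraints among its variables.
- In a component of bound variables with frontier $F$, each atom receives one fact for every labeling $\lambda$ of $F$ that satisfies the constraints within $F$. In this fact the free variables follow $\lambda$, and every bound variable has the value $\lambda$ itself.

In the second case each such $\lambda$ has exactly one extension to the component, so the choice of inner aggregates is irrelevant.

In each disjunct, assign every free variable $v$ to one atom containing it. Annotate a fact with the product of the values $f_v^+$ (in $\gamma_1$) or $f_v^-$ (in $\gamma_2$) over the variables assigned to its atom.

A valid labeling now has value $\prod f_v^++\prod f_v^-$. An invalid one makes a disjunct vanish, so its value is below $\tau$. Hence the value of $\gamma$ exceeds $\tau$ exactly when the CSP is satisfiable.

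The database is built in time $q^{\tilde O(\rho)}$, and its annotations have $O_\gamma(\log q)$ bits. So the CSP on $\Gamma$ can be decided in time $q^{\tilde O(\rho\,e(\gamma))}$. By (F4), $\rho\,e(\gamma)=\tilde\Omega(d)$. ∎

## 8 Concluding Remarks

Under ETH, the bounds of [8] do not extend to even one additive union beneath a maximum. For self-join-free unions of bounded project-connex tree-width, tree-depth takes over as the exponent, up to a polylogarithmic factor.

We have not optimized that factor, and we do not know whether it can be made constant. Some restriction on self-joins is necessary, since the union of a query with itself only doubles its value. We leave open a classification for self-joins, and one for unbounded span.

## A Proof of Theorem 5.1

We begin with an uncrossing argument, in the tradition of [7]. Write $\partial B$ for the set of vertices outside $B$ that have a neighbour in $B$. The function $|\partial B|$ is submodular.

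**Lemma A.1.** *Let $\mu$ be a nonnegative function on the vertex sets of $G$ that is superadditive on disjoint sets. Call $B$ big if $\mu(B)>\mu(V(G))/2$. Let $\mathcal F$ be a family of nonempty vertex sets.*

*Suppose that for every $S$ with $|S|\le2m$, the graph $G-S$ has a big component $K_S$, and $K_S$ contains $m$ disjoint members of $\mathcal F$. Then $\mathcal F$ has $m$ disjoint members such that, for every such $S$, at most $|S|$ of them are disjoint from $K_S$.*

*Proof.* Any two big sets meet, so a big set $B$ with $\partial B\subseteq S$ contains $K_S$. Thus, if $B,B'$ are big and $|\partial B|,|\partial B'|<m$, then $B\cap B'$ is big and $B$ contains $m$ disjoint members.

Call a family of disjoint members *free* if every big set $B$ is disjoint from at most $|\partial B|$ of them. A free family of size $m$ proves the lemma, so suppose there is none.

Choose an inclusion-minimal big set $B$ for which some free family $\mathcal I$ has exactly $|\partial B|$ members, all disjoint from $B$. Such a set exists, since $V(G)$ qualifies. Add to $\mathcal I$, one at a time, $m$ disjoint members inside $B$. We reach a free family $\mathcal J\supseteq\mathcal I$ and a member $F\subseteq B$ such that $\mathcal J\cup\{F\}$ is not free.

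Let $\eta(Y)$ count the members of $\mathcal J$ disjoint from $Y$. We have $\eta(B)=|\partial B|$, and some big set $B'$ disjoint from $F$ has $\eta(B')=|\partial B'|<m$. Both $B\cap B'$ and $B\cup B'$ are big.

Now $\eta$ is supermodular, $|\partial\,\cdot|$ is submodular, and $\eta\le|\partial\,\cdot|$ on big sets. Therefore $\eta(B\cap B')=|\partial(B\cap B')|$. Since $B\cap B'$ misses $F$, this contradicts the minimality of $B$. ∎

Call a family of disjoint connected sets *robust* if, for every $S$, all but at most $2|S|$ of them lie in a single component of $G-S$.

**Lemma A.2.** *Let $G$ be connected of tree-depth $d$. Put $t(m)=d-10m\log m$, and suppose $t(512)\ge1$. Then one of the following holds:*

1. *$G$ has three disjoint connected sets of tree-depth at least $t(512)$;*
2. *for some power of two $m\ge1024$, $G$ has a robust family of $m$ sets of tree-depth at least $t(m)$.*

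*Proof.* Let $\mu_m(Y)$ be the largest number of disjoint nonempty connected subsets of $Y$ of tree-depth at least $t(m)$. Consider the following statement.

I($m$): $t(m)\ge1$, and some connected set $H$ has $td(H)\ge d-4m\log m$ and $\mu_m(H)<m$.

If outcome 1 fails, then I(512) holds. We show that I($m$) implies either I($2m$) or outcome 2. This suffices, since I($m$) fails for large $m$.

Repeat the following step while possible. If $H-S$, for some $|S|\le4m$, has a component $K$ with $td(K)\ge td(H)-4m$ and $\mu_m(K)\le\mu_m(H)/2$, replace $H$ by $K$.

After $\log m$ replacements we would have $\mu_m(H)=0$ although $td(H)\ge d-8m\log m\ge t(m)$. So the process stops earlier.

Now let $|S|\le4m$, and let $K_S$ be a component of $H-S$ of largest tree-depth. It is big for $\mu_m$, and
$$td(K_S)\ge d-8m\log m>2m .$$

Suppose some $K_S$ has $\mu_{2m}(K_S)<2m$. It has more than $2m$ vertices, so single vertices do not count towards $\mu_{2m}$, and hence $t(2m)>1$. Thus $K_S$ witnesses I($2m$).

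Otherwise apply Lemma A.1 in $H$, with $\mu=\mu_m$ and parameter $2m$. We get $2m$ disjoint connected sets of tree-depth at least $t(2m)$. For $|S|\le4m$, at most $|S|$ of them miss $K_S$ and at most $|S|$ meet $S$. The rest lie in $K_S$. So the family is robust in $H$, and hence in $G$. ∎

The next lemma makes room for a processor.

**Lemma A.3.** *Let $G$ have a robust family of $m=512w$ sets, and choose a root in each. Then there are a connected subgraph $P$ and a set $W$ of size $w$, well-linked in $P$, such that more than $w$ of the sets avoid $P$ and $w$ disjoint paths join $W$ to roots of those sets.*

*Proof.* Let $T$ be the set of roots and put $\ell=m/8$. Fix a spanning tree of each set. Take an edge-minimal spanning subgraph $G'$ that contains these trees and satisfies:

(†) For every $S$ with $|S|<\ell$, some component of $G'-S$ has more than $m/2$ roots.

By robustness, $G$ satisfies (†), whereas the trees alone do not. So deleting some edge of $G'$ violates (†). Add an endpoint of that edge to the violating set. This gives a set $Z$ of size exactly $\ell$ such that every component of $G'-Z$ has at most $m/2$ roots.

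Every component supplied by (†) therefore meets $Z$. By Menger's theorem, $\ell$ disjoint paths join $Z$ to $T$.

Group the components of $G'-Z$ into two sides $X$ and $Y$, each with at most $2m/3$ roots. Each side wholly contains at least $m/3-\ell=5m/24$ of the sets. We now define a subgraph $P$ and a set $U\subseteq V(P)$.

*Case 1: for every $|S|\le\ell/8$, some component of $G'[X\cup Z]-S$ has more than half of $Z$.* Put $P=G'[X\cup Z]$ and $U=Z$. The sets inside $Y$ avoid $P$.

*Case 2: some $S$ violates this.* Split the components of $G'[X\cup Z]-S$ into two groups, each with at most $2\ell/3$ vertices of $Z$. One group $X'$ wholly contains at least $(5m/24-m/64)/2>m/11$ of the sets. Put $P=G'-(X'\cup S)$ and $U=T\cap V(P)$.

For $|S'|\le\ell/8$, the set $S\cup S'\cup(X'\cap Z)$ has fewer than $\ell$ vertices. It separates $X'\setminus Z$ from the rest of $G'$. The component supplied by (†) meets $Z$, so it avoids $X'$. It is therefore a component of $P-S'$ with more than $m/2$ vertices of $U$.

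In both cases we have the following:

- at least $m/11$ of the sets avoid $P$;
- $U$ is joined to $T$ by $|U|$ disjoint paths;
- deleting at most $m/64$ vertices from $P$ leaves a component with more than half of $U$, and with at least $m/16$ vertices of $U$.

Apply Lemma A.1 in $P$ to the singletons of $U$, with $\mu(B)=|B\cap U|$ and parameter $m/128=4w$. We obtain $W_0\subseteq U$ of size $4w$ such that deleting any $s\le8w$ vertices of $P$ leaves all but $s$ vertices of $W_0$ in one component. By Menger's theorem, $W_0$ is well-linked in $P$. Replace $P$ by its component containing $W_0$.

Let $T'$ be the roots of the sets avoiding $P$, and let $|S|<w$. Of the $4w$ disjoint paths from $W_0$ to $T$, fewer than $w$ meet $S$. By robustness, fewer than $2w$ end outside the main component of $G-S$. That component also contains a vertex of $T'$. So $S$ does not separate $W_0$ from $T'$.

Menger's theorem now gives $w$ disjoint paths from $W_0$ to $T'$. Let $W$ be their starting vertices. ∎

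*Proof of Theorem 5.1.* For each power of two $w\ge1$, let $h_w(G)$ be the largest height of a $w$-tower in $G$. Put $c_w=5120\,w\log(512w)$. We prove by induction on $|V(G)|$ that
$$td(G)\le c_1+\sum_w c_w\,h_w(G). \tag{2}$$

We may assume that $G$ is connected and $td(G)>c_1$. Apply Lemma A.2, and put $w=1$ in outcome 1 and $w=m/512$ in outcome 2.

Suppose every set of the resulting family contained a $w$-tower of height $h_w(G)$. Then $G$ would contain a taller one. In outcome 1, take two of these towers as children and a vertex of the third set as the processor. In outcome 2, apply Lemma A.3 with the roots of these towers.

So some set $H$ of the family has $h_w(H)<h_w(G)$. Since $td(G)\le td(H)+c_w$, and no $h_{w'}$ is larger on $H$ than on $G$, the induction hypothesis gives (2).

Finally, $h_w(G)>0$ forces tree-width $\Omega(w)$, and hence $w=O(d)$. So the sum in (2) has $O(\log d)$ nonzero terms, each with $c_w=O(w\log d)$. One of them has $w\,h_w(G)=\Omega(d/\log^2d)$. ∎

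## B Proof of Theorem 5.2

Take a $w$-tower of height $h$ with $wh=\tilde\Omega(d)$. Let $\kappa=\tilde O(1)$ be a positive integer bounding the congestion in (F1) for multigraphs of degree at most 4. Put $g=\lfloor w/(C\kappa)\rfloor$ for a large absolute constant $C$.

If $g=0$, then $h=\tilde\Omega(d)$. The tower contains a tree of tree-depth at least $h$, and (F2) finishes the proof. So assume $g\ge1$, and fix a cubic expander $\Gamma$ on $\{1,\dots,w\}$.

**Lemma B.1.** *Suppose a graph $F$ contains connected subgraphs $J_1,\dots,J_w$ and, for each edge $ij$ of $\Gamma$, a path from $J_i$ to $J_j$. Suppose each vertex lies in at most $\kappa+3$ of the subgraphs and on at most $\kappa$ of the paths. If $J_2,\dots,J_w$ have tree-depth at least $t$, then the component containing them has tree-depth at least $t+g$.*

*Proof.* A set $S$ of at most $g$ vertices meets $O(w/C)$ of the subgraphs and paths. By expansion, a unique component of $F-S$ wholly contains more than half of the $J_i$.

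Delete $g$ vertices one after another, each chosen to lower the tree-depth of the current such component. The last component still contains some $J_i$ with $i\ge2$. ∎

Fix an elimination forest of $G$ with $d$ levels. Choose $a=O(\log d)$ so that $2^a$ is a sufficiently large multiple of $d^2$, and put $L=2a+1$.

If $h<L$, then $g=\tilde\Omega(d)$. Route $\Gamma$ in a single processor by (F1). The union of the paths has degree at most $2\kappa$, and it has tree-depth at least $g$ by Lemma B.1.

If $h\ge L$, the theorem follows from the next lemma with $j=\lfloor h/L\rfloor$ and no wires.

**Lemma B.2.** *Let $H$ be a $w$-tower of height at least $jL$, and let $o\in H$. Let $\mathcal W$ be a set of at most $2d$ disjoint paths of $G$, called wires. Then $G[H]\cup\bigcup\mathcal W$ has a subgraph $F$ containing $o$ such that:*

1. *all degrees are at most $2\kappa+8$, and at most $2\kappa+5$ at $o$ and at the ends of wires;*
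2. *the ends of each wire are joined by a walk in $F$, with every vertex on at most $\kappa+1$ of these walks and every vertex outside $H$ on at most one;*
3. *the component of $o$ has tree-depth at least $jg$.*

*Proof.* For $j=0$, take the wires together with $o$. Now let $j\ge1$.

*Choosing a processor.* Call the subtowers $a$ levels below $H$ *candidates*. There are at least $2^a>4dw$ of them. Choose a candidate $H^*$ that is not among the first $w$ distinct candidates met by any wire, read from either end. Let $P$ be its processor.

*Removing crossings.* Move a token along each spoke of $H^*$, starting at its terminal. On each wire, the outermost vertices visited so far, of which there are at most two, *hold* their tokens. Tokens that are not held move on for as long as they can.

When all tokens have stopped, cut each spoke at its token. On each wire that holds two tokens, delete the part strictly between them. Let $F_1$ be the union of what remains of the spokes and wires.

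The remaining parts of spokes and wires meet only at held tokens, and each remaining piece of a wire holds at most one token. So $F_1$ is a forest of maximum degree at most 3.

*Arms.* For each terminal $i$ we define a path in $F_1$, its *arm*, from the terminal to a vertex $b_i$ of a subtower $C_i$.

- If its token is not held, the arm is the whole spoke, and $C_i$ is the child at whose root the spoke ends.
- If its token is held, continue along the remaining piece of the wire towards an end of that wire. By the choice of $H^*$, this piece meets $w$ other candidates. Choose one of them as $C_i$, distinct for distinct $i$, and stop in it.

The arms are disjoint. The sets $C_i$ are disjoint from each other and from $P$.

Take a shortest path in $H$ from $o$ to $\bigcup_i C_i$. Say it ends in $C_1$, and extend it inside $C_1$ to $b_1$. This path, $Q_1$, avoids $C_2,\dots,C_w$.

*Zones.* Let $\Sigma$ consist of $o$, the vertices $b_i$, the terminals, the positions of the tokens, and the ends of the wires. Then $|\Sigma|=O(d)$, and every vertex of $F_1$ outside $\Sigma$ has degree 2.

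For each $i\ge2$ we choose a subtower $H_i$ lying $a$ levels below $C_i$. Its *zone* $Z_i\supseteq H_i$ is the subtree of the elimination forest rooted at the top vertex of $H_i$. We want the zones to be disjoint from each other and from $\Sigma$.

By the choice of $a$, more than $|\Sigma|+w$ of the options for $H_i$ have their tops on a common level of the forest. The zones of these options are disjoint. Treat the indices $i$ in order of this level, deepest first. Each time, choose an option whose zone contains no vertex of $\Sigma$ and no top chosen earlier. The chosen zones are then as required.

All neighbours of $Z_i$ are proper ancestors of its top, so there are fewer than $d$ of them. Thus fewer than $3d$ edges of $F_1$ leave $Z_i$, and $F_1[Z_i]$ is a set $\mathcal W_i$ of at most $2d$ disjoint paths.

Let $Q_i$ be a path in $C_i$ from $b_i$ to $H_i$ that meets $H_i$ only in its last vertex $o_i$.

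*Recursion.* Each $H_i$ has height at least $(j-1)L$. Apply the lemma to $(H_i,o_i,\mathcal W_i)$ to obtain a graph $F_i$ inside $Z_i$.

Use (F1) to route, in $P$, the edges of $\Gamma$ together with the pairs of terminals whose tokens are held by a common wire. Form $F$ from $F_1$ by replacing each $F_1[Z_i]$ with $F_i$, and adding the routed paths and $Q_1,\dots,Q_w$. We check the three properties.

1. A vertex outside all the $H_i$ has at most 3 edges from $F_1$, at most $2\kappa$ from routed paths, and at most 2 from the paths $Q_i$. This covers $o$ and the ends of wires. A vertex of $H_i$ has the same degree as in $F_i$, unless it is $o_i$ or an end of a path of $\mathcal W_i$. In that case it gains at most 3.

2. A path of $F_1$ with both ends in $\Sigma$ meets each zone in whole members of $\mathcal W_i$. Substituting their walks turns it into a walk of $F$. For a family of disjoint such paths, a vertex of some $H_i$ lies on at most $\kappa+1$ of the resulting walks, and any other vertex on at most one.

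   An unbroken wire is such a path. A broken wire is replaced by two such paths, ending at terminals, together with one routed path. The paths of $F_1$ used here are disjoint. Routed paths stay in $P\subseteq H$ and avoid every $H_i$. This gives the required bounds.

3. Turn the arms into walks of $F$ in the same way. Let $J_i$ consist of the $i$-th walk, the path $Q_i$ and, for $i\ge2$, the component of $o_i$ in $F_i$. Each vertex lies in at most $\kappa+3$ of these subgraphs, and $o\in J_1$. Lemma B.1 with $t=(j-1)g$ shows that the component of $o$ has tree-depth at least $jg$. ∎
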